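# SYMMETRIZED PRODUCT MEASURES WITH A LATTICE OF DISTINCT FACTORS: AN ENERGY BOUND AND A KOSTERLITZ–THOULESS TRANSITION

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $F_x$, $x\in V=\{0,\dots,n\}^s$, $s\ge2$, be probability measures on an arbitrary measurable space, with total variation distance $\|F_x-F_y\|\le d<1$ for nearest neighbors. For multiplicities $\mathbf N,\mathbf N'$ with equal totals, let $\tau^*$ be the difference, and $\rho$ the Hellinger affinity, of the symmetrizations of $\times F_x^{N_x}$ and $\times F_x^{N'_x}$. Put $\lambda=(1-d)\min_x(N_x\wedge N'_x)$. Let $\mathcal E$ be the least energy $\sum j_e^2$ of a real flow that carries $\mathbf N$ to $\mathbf N'$ along the edges of $V$. With $C$ depending on $s$ alone,

$$\text{(T 2)}\qquad \|\tau^*\|^2\le C\mathcal E/\lambda,\qquad \rho\ge\exp(-C\mathcal E/\lambda).$$

The second bound requires $\lambda\ge C$ and $j_e^2\le\lambda/C$ for the minimizing flow. The constants do not depend on the number of factors.

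Now take one factor $N(z,\sigma^2I)$ for each $z\in\mathbb Z^2$. Let $\rho_\sigma(x)$ be the limiting affinity of the symmetrized products that omit the factor at $0$ and at $x$, respectively. Then

$$\text{(T 3)}\qquad c\,|x|^{-(1+\varepsilon)/(8\pi\sigma^2)}\le\rho_\sigma(x)\le C|x|^{-1/(8\pi\sigma^2)}.$$

The upper bound holds for every $\sigma$ and the lower bound for $\sigma\ge\sigma_0(\varepsilon)$, with constants independent of $x$. There is a single $\sigma_c\in[\frac14,\infty)$ such that $\sup_{|x|\ge L}\rho_\sigma(x)$ is $O(\exp(-L^{1/7}))$ for $\sigma<\sigma_c$ and lies between two powers of $L$ for $\sigma>\sigma_c$.

**1. Introduction.** Section 2 collects properties of the affinity and proves two lemmas on smoothed binomials. Section 3 proves Theorem 1, on which our main bounds rest. It says that, in a network of coins on a lattice, moving whole observations costs asymptotically no more than moving divisible mass. Its proof begins with an outline and includes Lemmas 3, 4 and 5.

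Section 4 deduces Theorem 2, which is (T 2). An example shows that the exponent in (T 2) has the right order, and a remark shows that the lattice cannot be replaced by an arbitrary graph of bounded degree. Section 5 proves Theorem 3, which is (T 3), and Theorem 4, on the critical value.

Stability of symmetrization was used by Hannan and Robbins (1955) to compare simple and equivariant compound decision rules. Hannan and Huang (1972) made it quantitative for finitely many distinct factors. Their Theorem 4 assumes only that the factors are connected by chains of non-orthogonal pairs. When one observation is moved along a chain of length $n$, that theorem is informative only if the multiplicities are large compared with $n^2$. Han and Niles-Weed (2024, Theorem 1.6) allow all factors to be distinct; see also Liang and Han (2025). Their bound needs a finite $\chi^2$ diameter and is exponential in the $\chi^2$ capacity, which for normal factors on a lattice grows like the number of sites.

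For one moved observation, $\mathcal E$ is $O(\log(n+1))$ if $s=2$ and is bounded if $s\ge3$. The threshold $\lambda\ge C$ in (T 2) is the same for every $n$. This is the source of the difficulty, since at fixed $\lambda$ the overlap between neighbors may go unused at a positive fraction of the sites.

The closest earlier result on normal factors is due to Peres and Sly (2014). They proved that in dimension at least three a missing point cannot be detected with certainty when $\sigma$ is large. In the plane it can be, for every $\sigma$ (Holroyd and Soo (2013)). Theorems 3 and 4 show that the plane has a transition nevertheless, in how well two possible positions of the missing point can be told apart. The method of Peres and Sly, like that of Abbe et al. (2018) and Garban and Spencer (2022) for synchronization, averages over random paths with exponential intersection tails. Such paths do not exist in the plane (Benjamini, Pemantle and Peres (1998)).

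A change from fast decay to power law decay is the transition of Kosterlitz and Thouless (1973), proved for the plane rotator by Fröhlich and Spencer (1981). For the affinity in related particle models it is predicted, from field theory and simulation, by Hauser et al. (2026); see also Temkin et al. (2025). We know of no earlier proof for symmetrized products. We determine the exponent only to leading order as $\sigma\to\infty$, and we say nothing about $\sigma=\sigma_c$.

Several tools are borrowed. Extracting coins and common components from independent variables is an old device; see Mineka (1973) and, for shuffled samples, Balle et al. (2019). The sorting of defects by scale follows Gács (2001). The upper bound in (T 3) adapts McBryan and Spencer (1977). Theorem 4 combines path switching (Heilmann and Lieb (1972)), a finite volume criterion in the manner of Simon (1980), and fractional moments (Aizenman and Molchanov (1993)).

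**2. Properties of the affinity and of a smoothed binomial.** The symmetrization $P^*$ is the average of $P$ over all permutations of the coordinates. We identify it with the law of the unordered sample. For probability measures write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $\rho(P,Q)=\int\sqrt{dP\,dQ}$. The following facts are standard:

$$1-\rho\le\|P-Q\|\le(1-\rho^2)^{1/2},\tag{1}$$

$$\rho(EP_\omega,EQ_\omega)\ge E\rho(P_\omega,Q_\omega),\tag{2}$$

$$\rho(P,Q)^2\le P(e^{T})\,Q(e^{-T})\quad\text{for every statistic }T.\tag{3}$$

The affinity is multiplicative over products and is not decreased by a common Markov kernel. In particular, adjoining a common factor does not decrease the affinity of two symmetrized products. This is the counterpart of Lemma 1 of Hannan and Huang (1972).

Let $g_m$ be the density of the sum of a binomial $(m,\frac12)$ variable and three uniform $[0,1]$ variables, all independent. It is continuously differentiable and has compact support. Put $I_m=\int_{g_m>0}g_m'^2/g_m$. The derivative of $\sqrt{g_m}$ has squared $L_2$ norm $I_m/4$, so

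$$\rho(g_m,g_m(\cdot-t))\ge1-I_mt^2/8.\tag{4}$$

LEMMA 1. *$I_m$ is finite, and $I_m\le(4+o(1))/m$ as $m\to\infty$.*

PROOF. Let $b_k$ be the binomial probabilities. At $k+t$, with $0\le t\le1$,

$$g_m=\tfrac12t^2b_k+(\tfrac12+t-t^2)b_{k-1}+\tfrac12(1-t)^2b_{k-2},$$

$$g_m'=t(b_k-b_{k-1})+(1-t)(b_{k-1}-b_{k-2}).$$

The Schwarz inequality gives $g_m'^2/g_m\le2(b_k+b_{k-1}+b_{k-2})$. Hence $I_m$ is finite, and the $k$ with $|k-m/2|>m^{2/3}$ contribute $o(1/m)$. For the other $k$, the ratios of $b_k,b_{k-1},b_{k-2}$ tend to 1 uniformly. By convexity these $k$ contribute at most $1+o(1)$ times

$$\sum_k\frac{2(b_k-b_{k-1})^2}{b_k+b_{k-1}}=4\sum_k\binom{m+1}{k}2^{-m-1}\Big(\frac{m+1-2k}{m+1}\Big)^2=\frac4{m+1}.\qquad\square$$

Call a random vector $Y$, or its law, *flat along* $v\ne0$ if $E\phi(Y+tv)=E\phi(Y)$ for every real $t$ and every bounded measurable $\phi$ of period $v$. Flatness is preserved by mixing and by adding an independent vector.

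LEMMA 2. *Let $p$ be a finite product of copies of $g_m$, and let $\sqrt{I_m}\,\|v\|_2\le\eta<1$, $v\neq 0$. Then $p$ is a mixture in which a law flat along $v$ has weight $1-\eta$.*

PROOF. Put $\bar p(y)=\sum_{k\in\mathbb Z}p(y+kv)$ and $\underline p(y)=\min_t\bar p(y+tv)$. Let $S$ be the slab $\{0\le\langle y,v\rangle<\|v\|_2^2\}$. The function $p\,\underline p/\bar p$ is at most $p$. Its integral against a function $\phi$ of period $v$ is $\int_S\phi\,\underline p$, so it is a multiple of a flat density. Moreover $\bar p(y)-\underline p(y)\le\int_{\mathbb R}|\langle v,\nabla p(y+tv)\rangle|\,dt$. Integration over $S$ bounds the missing mass by $\int|\langle v,\nabla p\rangle|$. This is at most $\sqrt{I_m}\,\|v\|_2$, because the coordinate scores are independent and centered. $\square$

**3. Networks of coins.** Fix integers $s\ge2$ and $r\ge1$. In this section distances are in the maximum norm unless called Euclidean. Let $\Gamma$ be a simple graph on $\mathbb Z^s$ that contains all nearest neighbor edges, called *unit edges*, and has no edge longer than $r$. Orient each edge $e$, from $e^-$ to $e^+$. A *flow* is a finitely supported real function $j$ on the edges. Its boundary is $\partial j=\sum_ej_e(1_{e^+}-1_{e^-})$. A *cycle* is a flow with zero boundary.

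A *network of strength $M$* consists of a cube $W$, integers $M_e\ge M$ on the edges with both ends in $W$, and a random set of *spoiled* sites of $W$. Sites are spoiled independently, each with probability at most $M^{-2}$. An edge $e$ of $W$ is *live* if there is no spoiled site within $r$ of $e^-$. Given the spoiled set, let the $K_e$ be independent binomial $(M_e,\frac12)$ variables on live edges, and zero on all other edges. For an integer function $u$ on the sites, define

$$A(u)=E\,\rho\big(\mathcal L(\partial K),\ \mathcal L(\partial K+u)\big),\tag{5}$$

where the two laws are conditional on the spoiled set.

This quantity applies to symmetrization as follows. Let $H_w$, $w\in W$, be probability measures, and call an observation from $\frac12(H_{e^-}+H_{e^+})$ a *coin on $e$*. Suppose that, given an auxiliary variable that determines the spoiled set, two unordered samples consist of these independent parts:

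- $M_e$ coins on each live edge $e$;
- $u_w^-$ observations from each $H_w$ in the first sample, and $u_w^+$ in the second;
- a remainder with the same law in both samples.

The numbers of coins that choose the various $H_w$ differ from $\partial K$ by a fixed vector. So a single Markov kernel produces the first sample from $\partial K$ and the second from $\partial K+u$. By (2), the affinity of the samples satisfies

$$\rho\ge A(u).\tag{6}$$

THEOREM 1. *There is $n_0(s,r)$, and for $0<\varepsilon\le\frac12$ there is $M_0(s,r,\varepsilon)$, with the following property. Let a network have strength $M\ge M_0$. Let $Q$ be a cube of side $n\ge n_0$ whose $2n$-neighborhood lies in $W$. If $j$ is a real flow on the edges of $Q$, with $u=\partial j$ integer valued and $\max j_e^2\le\varepsilon M/4$, then*

$$A(u)\ge\exp\Big\{-\sum_ej_e^2\Big(\frac1{2M_e}+\frac\varepsilon M\Big)\Big\}.\tag{7}$$

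PROOF. Here is the plan. We represent $K$ by the integer part of a real random flow $\xi$. Adding an integer cycle to $\xi$ does not change $\partial\lfloor\xi\rfloor$. We spend a small part of the randomness to make the law of $\partial\lfloor\xi\rfloor$ exactly invariant under real cycles too. This fails near a random set of defects, which Lemma 3 shows to be sparse on all scales. In the plane a cycle can wind around a defect, and Lemma 4 restores the invariance for such cycles. Lemma 5 moves $j$ away from the defects. The remaining randomness then absorbs the real flow at the cost given by (4).

We fix a large integer $n_0=L_0$, depending only on $s$ and $r$, and then take $M$ large. Constants $C$ depend only on $s$ and $r$. The symbol $o(1)$ refers to $M\to\infty$ and is uniform in the network, $Q$ and $j$. We may assume $u\ne0$.

*Real noise.* For each edge $e$ fix a shortest path $\bar e$ of unit edges from $e^-$ to $e^+$. The *short cycles* are the boundaries of unit squares and the flows $e-\bar e$ for non-unit $e$. Each has diameter at most $r$ and norm at most $C$. Each edge lies in boundedly many of them.

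Let $\nu=\lfloor M^{1/2}\rfloor$. On each edge of $W$ take $h=h(s,r)$ variables of density $g_\nu$. We choose $h$ so that five can be allotted to every short cycle through the edge, with one left over as a *reserve*. Take also a *main* variable of density $g_{M_e-(h+1)\nu}$. All these variables are independent. Let $\xi_e$ be their sum. Then $\lfloor\xi_e\rfloor$ is a binomial $(M_e-\nu,\frac12)$ variable plus an independent variable $U$, the integer part of a sum of $h'=3h+3$ uniforms.

The binomial $(h',\frac12)$ law dominates $2^{-h'}\mathcal L(U)$, and $(1-2^{-h'})^{\lfloor\nu/h'\rfloor}\le M^{-2}$. Thus, with probability $1-M^{-2}$, a binomial $(\nu,\frac12)$ variable can be generated as $U$ plus an independent integer variable. Accordingly, *mark* each edge independently with probability $M^{-2}$. Call the live unmarked edges *active*, and put $\xi_e=0$ on all other edges of $\Gamma$. Given the spoiled set and these marks, we can write

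$$K=\lfloor\xi\rfloor+K',\qquad K'\text{ independent of }\xi.\tag{8}$$

A short cycle $v$ whose edges are all active has been allotted five independent vectors. By Lemma 2, each has a component flat along $v$ of weight at least $1-CM^{-1/4}$. Their sum therefore has such a component of weight $1-M^{-6/5}$. Mark every short cycle independently with probability $M^{-6/5}$, and generate this sum from the flat component when $v$ is unmarked.

From now on spoiled sites also count as marks. We locate each mark at a vertex of the marked object. Let $B_0$ be the set of sites within $r$ of a vertex of an inactive edge or of a marked short cycle. Then

$$\text{a short cycle with a vertex outside }B_0\text{ is unmarked and has only active edges.}\tag{9}$$

Likewise, an edge with an end outside $B_0$ is active.

*Scales.* Put

$$L_{k+1}=L_k^{3/2},\qquad R_k=L_k^{5/4},\qquad\beta=5s+12.$$

Let $k^*$ be the largest $k$ with $L_k\le n$. Since $L_0$ is large, $r+\sum_{i<k}5R_i\le L_k$ for all $k$. For each $k<k^*$, give every site an independent *$k$-mark* with probability $L_k^{-\beta}$.

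Call $x\in B_k$ *crowded* if some $y\in B_k$ has $2L_k<|y-x|_\infty\le L_{k+1}/2$. Let $B_{k+1}$ consist of the points of $B_k$ that are crowded or lie within $2L_k$ of a $k$-marked site.

By a fixed rule, choose a maximal set of uncrowded points of $B_k$ with mutual distances greater than $2L_k$. These are the *$k$-centers*. They do not depend on the $i$-marks with $i\ge k$. By construction,

$$\text{each }x\in B_k\setminus B_{k+1}\text{ is within }2L_k\text{ of a }k\text{-center that is not }k\text{-marked};\tag{10}$$

$$\text{a point of }B_k\text{ within }L_{k+1}/2\text{ of a }k\text{-center is within }2L_k\text{ of it.}\tag{11}$$

In particular, distinct $k$-centers are more than $L_{k+1}/2$ apart. The sites within $R_k$ of a given $k$-center form a *$k$-zone*.

LEMMA 3. *The event $\{x\in B_k\}$ is increasing in the marks. Let $p_k$ be its largest probability over the $x$ whose $L_k$-neighborhood lies in $W$. Then*

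$$p_k\le CM^{-6/5}L_k^{-\beta},\qquad k\le k^*.\tag{12}$$

PROOF. By induction, the event is increasing and depends only on marks located within $L_k$ of $x$. It does not involve the $i$-marks with $i\ge k$. Such events at distance greater than $2L_k$ are independent, so

$$p_{k+1}\le p_k\{(2L_{k+1})^sp_k+(5L_k)^sL_k^{-\beta}\}.$$

If $p_k\le L_k^{-\beta}$, the expression in braces is at most $L_k^{-\beta/2}=(L_k/L_{k+1})^\beta$. Since $p_0\le CM^{-6/5}\le L_0^{-\beta}$, induction gives $p_k\le p_0(L_0/L_k)^\beta$. $\square$

*Cutoffs in the plane.* This construction is made only when $s=2$. Index the unit squares by their lower left corners. For a finitely supported function $\psi$ on $\mathbb Z^2$, let $\partial\psi$ be the sum of their counterclockwise boundaries with weights $\psi$. On a unit edge, $\partial\psi$ is the difference of the values of $\psi$ at two adjacent sites, each within 1 of both ends of the edge.

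Define $\theta_i:\mathbb R^2\to\mathbb R^2$ as follows. It is the identity outside the Euclidean discs of radius $L_{i+1}/4$ about the $i$-centers. In each such disc it sends the concentric disc of radius $3R_i$ to the center, and it stretches the remaining annulus onto the whole disc, linearly along radii. It moves points by at most $3R_i$ and has Euclidean Lipschitz constant at most $(1-12L_i^{-1/4})^{-1}$.

Put $\Theta_k=\theta_{k-1}\circ\dots\circ\theta_0$, with $\Theta_0$ the identity. This map has Lipschitz constant at most 2 and moves points by at most $L_k$. It is constant on every $i$-zone with $i<k$, because $\Theta_i$ takes the zone into a disc that $\theta_i$ collapses.

For a $k$-center $c$, and for $t=10L_k,10^2L_k,\dots$ with $3t\le R_k$, define

$$\chi_{c,t}(x)=1\wedge\big(2-|\Theta_kx-c|_\infty/t\big)^+.$$

There are at least $\frac1{10}\log L_k$ such values of $t$. Each $\chi_{c,t}$ equals 1 within $0.9t$ of $c$, vanishes beyond $2.1t$, and is constant on every lower zone. Its values at adjacent sites differ by at most $2/t$. Hence $\partial\chi_{c,t}$ is carried by edges whose ends are between $t/2$ and $5t/2$ from $c$, and $0<\|\partial\chi_{c,t}\|_2\le17$.

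No edge in this support has an end within $R_i-1$ of an $i$-center with $i<k$. This has two consequences. First, the supports of all the cycles $\partial\chi_{c,t}$, over all levels, are pairwise disjoint. Second, their edges are active: an end cannot lie in $B_k$, by (11), or in $B_i\setminus B_{i+1}$ with $i<k$, by (10).

Apply Lemma 2, with $\eta=e^{-10\beta}\ge17\sqrt{I_\nu}$, to the reserve variables on each support. For a given $k$-center, the chance that no $t$ yields the flat component is at most $L_k^{-\beta}$. We may therefore generate the reserve vector on the union of its supports in the following way. If $c$ is not $k$-marked, choose a random $t$, and then a vector flat along $\partial\chi_c$, where $\chi_c=\chi_{c,t}$. If $c$ is $k$-marked, use the rest of the mixture.

This leaves the joint law of $\xi$ and the marks defining $B_0$ unchanged. Indeed, averaging over the marks and choices of level $k^*-1$, on which no center or cutoff depends, returns the reserves used at that level to their product law. The same is then true at level $k^*-2$, and so on.

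*Invisible flows.* Let $s\ge2$ again be arbitrary. Condition on the collection $\omega$ of all marks and choices. Then $\xi=\xi^\circ+\zeta$. Here $\xi^\circ$ consists of the main variables on the active edges, with their original law, and is independent of $\zeta$. The flow $\zeta$ is the sum of independent pieces: those belonging to short cycles, those belonging to centers, and the unused variables.

Call a flow $v$ *invisible* to a random flow $\zeta'$ if $\partial\lfloor\zeta'+y+v\rfloor$ and $\partial\lfloor\zeta'+y\rfloor$ have the same law for every flow $y$. The invisible flows form a group that contains the integer cycles. This group can only grow when an independent piece is added to $\zeta'$. Furthermore, for $\zeta''$ independent of $\zeta'$,

$$v\text{ invisible to }\zeta',\ \ \zeta''\text{ flat along }v\quad\Longrightarrow\quad\mathbb Rv\text{ invisible to }\zeta'+\zeta''.\tag{13}$$

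This holds because each function $y\mapsto P(\partial\lfloor\zeta'+y\rfloor=w)$ has period $v$.

LEMMA 4. (a) *Every real multiple of a short cycle with a vertex outside $B_0$ is invisible to $\zeta$.*

(b) *Let $s=2$. If $\psi$ is finitely supported, is constant on each zone of level below $k^*$, and vanishes on $B_{k^*}$, then $\partial\psi$ is invisible to $\zeta$.*

PROOF. Part (a) follows from (9) and (13).

For (b), let $\zeta_k$ be the sum of the pieces belonging to short cycles and to centers of level below $k$. Let $\Psi_k$ be the space of finitely supported functions that are constant on each zone of level below $k$ and vanish on $B_k$. We show by induction that $\partial\Psi_k$ is invisible to $\zeta_k$. The case $k=0$ is the argument for (a).

Assume the claim for $k$, and let $c$ be a $k$-center that is not $k$-marked. By (11), $\chi_c$ takes only the values 0 and 1 on $B_k$. Thus $\chi_c-\lfloor\chi_c\rfloor\in\Psi_k$. Since $\partial\lfloor\chi_c\rfloor$ is an integer cycle, $\partial\chi_c$ is invisible to $\zeta_k$. By (13), all its real multiples are invisible to $\zeta_{k+1}$.

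Now let $\psi\in\Psi_{k+1}$, and put $\psi'=\psi-\sum_c\psi(c)\chi_c$, summing over these centers. It suffices to show that $\psi'\in\Psi_k$. It is constant on the lower zones. Let $x\in B_k$.

- If $x$ is within $2L_k$ of one of these centers $c$, then $\psi(x)=\psi(c)$ and $\chi_c(x)=1$, while the other cutoffs vanish at $x$.
- Otherwise $x\in B_{k+1}$ by (10), so $\psi(x)=0$. All the cutoffs vanish at $x$ by (11).

In both cases $\psi'(x)=0$. $\square$

Call a site *$k$-exposed* if it is within $3R_k$ of $B_k$, and *exposed* if this holds for some $k<k^*$. Let $G$ be the event that $B_{k^*}$ has no point within $n$ of $Q$ and that no site in the support of $u$ is exposed. For each edge $f$ put

$$Y_f=\sum_{k<k^*}L_k^5\sum_{e:\,|e^--f^-|_\infty\le L_{k+1}}|j_e|\,1\{e^-\text{ is }k\text{-exposed}\}.\tag{14}$$

LEMMA 5. *On $G$ there are an integer flow $\gamma'$ with $\partial\gamma'=u$, and a real flow $j'$ on the active edges, such that $j'-\gamma'$ is invisible to $\zeta$ and $|j'_f-j_f|\le Y_f$ for every $f$.*

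PROOF. By *cells* we mean sites, unit edges and, if $s\ge3$, unit squares. About each $k$-center place the cube of radius $\lceil2R_k\rceil$. We define a linear map $T_k$ on combinations of cells. It fixes the cells that meet the interior of none of these cubes. A cell that meets the interior of one of them is sent to the surface of that cube:

- a site goes to any site of the surface;
- an edge goes to a shortest surface path between the images of its ends, which has at most $15sR_k$ edges;
- a square goes to an integer combination of surface squares whose boundary is the image of its boundary.

The last step is possible because the surface is simply connected for $s\ge3$. The map $T_k$ commutes with boundaries, preserves integrality, and moves cells by at most $5R_k$.

Put $T=T_0T_1\cdots T_{k^*-1}$. After $T_k$ has acted, every cell is at least $2R_k$ from the $k$-centers. The maps that act later move it by at most $L_k$. So the images under $T$ of the cells of $Q$ stay more than $R_k+1$ from the $k$-centers, for every $k<k^*$. They also stay within $n$ of $Q$. On $G$, it follows from (10) that they have no vertex in $B_0$. On $G$ we also have $Tu=u$.

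Let $\bar j=\sum j_e\bar e$. Choose an integer flow $\gamma$ on the unit edges of $Q$ with $\partial\gamma=u$, and put $\gamma'=T\gamma$. Then $\partial\gamma'=u$. We claim that the cycle $T(\bar j-\gamma)$ is invisible.

If $s\ge3$, write $\bar j-\gamma$ as a real combination of boundaries of unit squares of $Q$, apply $T$, and use Lemma 4(a). If $s=2$, then $T(\bar j-\gamma)=\partial\psi$ for some $\psi$ supported within $n$ of $Q$. This $\psi$ vanishes on $B_{k^*}$. It is constant on every zone, because $\partial\psi$ vanishes on the edges between the squares of a zone. So Lemma 4(b) applies.

Finally define

$$j'=\sum_{e^-\text{ exposed}}j_e\,T\bar e+\sum_{e^-\text{ not exposed}}j_e\,e.$$

In the second sum, $T\bar e=\bar e$ and $e^-\notin B_0$. Hence $j'$ is carried by active edges, and $j'-T\bar j$ is invisible by Lemma 4(a). Therefore $j'-\gamma'$ is invisible.

Suppose that $k$ is the highest level at which $e^-$ is exposed. Then $T\bar e=T_0\cdots T_k\bar e$ lies within $L_{k+1}$ of $e^-$. Also

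$$\|T\bar e-e\|_1\le1+sr\prod_{i\le k}15sR_i\le1+srL_k^{9/2}\le L_k^5.$$

This gives $|j'_f-j_f|\le Y_f$. $\square$

COMPLETION OF PROOF OF THEOREM 1. Let $\omega\in G$. By Lemma 5,

$$\partial\lfloor\xi\rfloor+u=\partial\lfloor\zeta+\xi^\circ+\gamma'\rfloor$$

has the same conditional law as $\partial\lfloor\zeta+\xi^\circ+j'\rfloor$. By (8), the conditional laws of $\partial K$ and $\partial K+u$ are therefore images, under one kernel, of the laws of $\xi^\circ$ and $\xi^\circ+j'$.

For an edge $f$ of $W$, let $J_f$ be the Fisher information of its main variable. By Lemma 1, $J_f\le(4+o(1))/M_f$. From (2) and (4),

$$A(u)\ge E\Big[1_G\prod_f\big(1-\tfrac18J_f(|j_f|+Y_f)^2\big)^+\Big].\tag{15}$$

Each factor in the product is a nonnegative decreasing function of the independent marks. So is the indicator of each of the $1+|\operatorname{supp}u|$ conditions defining $G$. By the inequality of Harris (1960), the mean of a product of such functions is at least the product of their means.

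By (12) and $n<L_{k^*+1}$, each condition defining $G$ fails with probability at most $CM^{-6/5}$. Since $u$ is integer valued and nonzero, $1+|\operatorname{supp}u|\le2\sum u_x^2\le C\|j\|_2^2$. So these conditions contribute a factor of at least $\exp(-CM^{-6/5}\|j\|_2^2)$.

Put $y_f=(EY_f^2)^{1/2}$. A site of $Q$ is $k$-exposed with probability at most $L_k^{2s}p_k$. The inner sum in (14) relates each edge to at most $CL_k^{3s/2}$ others. By Minkowski's inequality and (12), for $q=2$ and $q=\infty$,

$$\|y\|_q\le C\sum_kL_k^{5+5s/2}p_k^{1/2}\,\|j\|_q\le CM^{-3/5}\|j\|_q.$$

The factor in (15) indexed by $f$ has mean at least $1-a_f$, where $a_f=J_f(|j_f|+y_f)^2/8$. For large $M$ we have $a_f\le\varepsilon/2$, and hence $1-a_f\ge e^{-(1+\varepsilon)a_f}$. Also

$$\sum_fa_f\le\sum_f\frac{j_f^2}{2M_f}+o(1)\frac{\|j\|_2^2}M.$$

Altogether,

$$-\log A(u)\le\sum_f\frac{j_f^2}{2M_f}+\Big(\frac\varepsilon2+o(1)\Big)\frac{\|j\|_2^2}{M},$$

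which proves (7). $\square$

REMARK. The coefficient $1/(2M_e)$ also appears in an upper bound. Suppose that no site is spoiled, and let $j$ minimize $\sum j_e^2/M_e$ among the flows in $W$ with boundary $u$. Then $2j_e/M_e=\phi(e^+)-\phi(e^-)$ for some $\phi$. Applying (3) to the linear statistic with coefficients $\phi$ gives

$$A(u)\le e^{-\langle u,\phi\rangle/2}\prod_e\cosh(j_e/M_e)^{M_e}\le\exp\Big(-\sum_e\frac{j_e^2}{2M_e}\Big).$$

**4. Arbitrary factors indexed by a cube.** Let $V=\{0,\dots,n\}^s$, with $n\ge1$ and $s\ge2$. Let $\mathbf N$ and $\mathbf N'$ be nonnegative integer vectors on $V$ with equal sums. Put

$$P=\times F_x^{N_x},\qquad P'=\times F_x^{N'_x},\qquad\tau=P-P',\qquad\delta=\mathbf N'-\mathbf N.$$

Flows are now carried by the unit edges of $V$, and $\mathcal E=\min\{\|j\|_2^2:\partial j=\delta\}$.

THEOREM 2. *Suppose that $\|F_x-F_y\|\le d<1$ for all nearest neighbors in $V$, and that $\lambda=(1-d)\min_x(N_x\wedge N'_x)>0$. There is $C$, depending only on $s$, such that*

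$$\|\tau^*\|^2\le C\mathcal E/\lambda.\tag{16}$$

*If $\lambda\ge C$, then for every flow $j$ with $\partial j=\delta$ and $\max j_e^2\le\lambda/C$,*

$$\rho(P^*,P'^*)\ge\exp(-C\|j\|_2^2/\lambda).\tag{17}$$

PROOF. Let $\Gamma$ consist of the unit edges. Put $n'=n\vee n_0$ and $Q=\{0,\dots,n'\}^s$, and let $W$ be the $2n'$-neighborhood of $Q$. Repeated reflection in the faces of $V$ gives a map $\phi:W\to V$. It fixes $V$, takes unit edges to unit edges, and has fibers of size at most $C_1=C_1(s)$. Put $H_w=F_{\phi(w)}$.

From the factors common to $P$ and $P'$ we can allot

$$m=\Big\lfloor\frac{\min_x(N_x\wedge N'_x)}{2sC_1}\Big\rfloor$$

pairs $(H_{e^-},H_{e^+})$ to each edge of $W$, using no factor twice. Both members of a pair dominate $(1-d)G_e$ for some probability measure $G_e$. Their product thus dominates both $(1-d)G_e\times H_{e^+}$ and $(1-d)H_{e^-}\times G_e$. Averaging and symmetrizing gives

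$$(H_{e^-}\times H_{e^+})^*\ge(1-d)\big(G_e\times\tfrac12(H_{e^-}+H_{e^+})\big)^*.$$

So each pair, independently with probability $1-d$, supplies a coin on $e$ and an independent observation from $G_e$.

Put $M_e=M=\lfloor m(1-d)/2\rfloor$. For large $\lambda$ this is at least $\lambda/(8sC_1)$. Call $w$ spoiled if some edge with $e^-=w$ receives fewer than $M$ coins. These events are independent. By the binomial tail bound, each has probability at most $2se^{-M/4}\le M^{-2}$. Condition on which pairs supply coins, and put all unused common observations in the remainder. Then (6), with $u=\delta$, and Theorem 1, with $\varepsilon=\frac12$, give (17).

If $\lambda\ge C$ and $\mathcal E\le\lambda/C$, apply (17) to the minimizing flow. By (1), $\|\tau^*\|^2\le2C\mathcal E/\lambda$. In the remaining cases either $\delta=0$, or $\mathcal E\ge1/(2s)$ and $\mathcal E/\lambda$ is bounded below by a constant depending on $s$. Enlarging $C$ gives (16). $\square$

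EXAMPLE. Let $\alpha=1-d\le1/(4s)$. Take the sites and edges of $V$ as the sample space. Let $F_x$ put mass $\alpha$ on each edge at $x$ and its remaining mass on $x$. Suppose that no multiplicity exceeds twice the smallest, and that the minimizing flow $j_e=g(e^+)-g(e^-)$ has $|j_e|\le\lambda$.

Extend $g$ to edges by averaging over the two ends. Apply (3) to the sum of $\kappa g$ over the sample, with $\kappa=1/(8\lambda)$. Writing $t_{xy}=\kappa(g(y)-g(x))/2$ and using $e^t\le1+t+t^2$ for $|t|\le1$, we get

$$2\log\rho\le-\kappa\sum_x\delta_xg(x)+\alpha\sum_x\sum_{y\sim x}\{-\delta_xt_{xy}+(N_x+N'_x)t_{xy}^2\}.$$

Here $\sum\delta_xg(x)=\mathcal E$, $\sum_yt_{xy}=-\kappa\delta_x/2$ and $\sum\delta_x^2\le4s\mathcal E$. The right side is therefore at most $(-\kappa/2+2\lambda\kappa^2)\mathcal E$. Thus $\rho\le\exp(-\mathcal E/(64\lambda))$, which matches (17) up to the constant.

REMARK. Theorem 2 fails on general graphs of degree at most 3. Identify the leaves of two binary trees of depth $h$, and replace each edge at depth $i$ by a path of length $\lceil(3/2)^i\rceil$. Use the factors of the example with any fixed common multiplicity, and add one observation at either root. Then $\mathcal E$ is bounded in $h$.

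If the two unordered samples coincide under a coupling, the roots must be joined by edges that all occur in the sample. In particular, all edges of one of the $2^h$ longest paths of the first tree must occur. Alternate edges of such a path occur independently, each with a fixed probability less than 1. By a union bound, $\|\tau^*\|\to1$ as $h\to\infty$.

**5. Normal factors in the plane.** Let $F_z=N(z,\sigma^2I)$ for $z\in\mathbb Z^2$, and let $|\cdot|$ be the Euclidean norm. For a finite set $V$ containing $a$ and $b$, put

$$\rho_V(a,b)=\rho\big((\times_{z\in V\setminus a}F_z)^*,\ (\times_{z\in V\setminus b}F_z)^*\big).$$

This is nondecreasing in $V$. Its limit as $V\uparrow\mathbb Z^2$ is denoted by $\rho_\sigma(b-a)$. The limit is nondecreasing in $\sigma$, since adding normal noise to every observation is a Markov kernel. By (1), the least sum of error probabilities for deciding whether $a$ or $b$ was omitted lies between $\rho_V^2/2$ and $\rho_V$. In this section constants may depend on $\sigma$ and $\varepsilon$, but not on $a$, $b$ or $V$.

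THEOREM 3. *For every $\sigma>0$ and $x\ne0$,*

$$\rho_\sigma(x)\le C|x|^{-1/(8\pi\sigma^2)}.\tag{18}$$

*For every $\varepsilon>0$ there is $\sigma_0$ such that, for $\sigma\ge\sigma_0$ and $x\ne0$,*

$$\rho_\sigma(x)\ge c\,|x|^{-(1+\varepsilon)/(8\pi\sigma^2)},\qquad c>0.\tag{19}$$

PROOF. For (18), put $D=|a-b|$, $\kappa=1/(4\pi\sigma^2)$ and

$$\phi(y)=\frac\kappa2\log\frac{1+|y-b|^2}{1+|y-a|^2}.$$

Apply (3) to the sum of $\phi$ over the sample:

$$\rho_V(a,b)^2\le F_b(e^\phi)\,F_a(e^{-\phi})\prod_{z\in V\setminus\{a,b\}}F_z(e^\phi)F_z(e^{-\phi}).$$

Since $\phi$ is $\kappa$-Lipschitz, each of the first two factors is at most $CD^{-\kappa}$.

The factor indexed by $z$ equals $E\cosh(\phi(X)-\phi(X'))$, where $X$ and $X'$ are independent with law $F_z$. We use $\cosh t\le1+t^2/2+t^4e^{|t|}$, the Gaussian Poincaré inequality, and the bound $|\nabla\phi(y)|\le C/(1+\operatorname{dist}(y,\{a,b\}))$. They show that the logarithm of this factor is at most

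$$\sigma^2F_z(|\nabla\phi|^2)+C(1+\operatorname{dist}(z,\{a,b\}))^{-4}.$$

Within $D/2$ of $a$ we have $|\nabla\phi(y)|\le\kappa/(1\vee|y-a|)+C/D$, and similarly near $b$. Elsewhere $|\nabla\phi(y)|\le CD/|y-a|^2$. So the sum of $|\nabla\phi|^2$ over any translate of $\mathbb Z^2$ is at most $4\pi\kappa^2\log D+C$. Hence

$$\log\rho_V(a,b)^2\le(-2\kappa+4\pi\sigma^2\kappa^2)\log D+C=-\kappa\log D+C,$$

which is (18).

For (19), we form coins by reflecting each observation in its mean, up to a small discretization. This loses almost none of the variance of a linear function. Fix a small $\eta>0$, and let $f$ be the standard normal density on $\mathbb R^2$. For $v\in\mathbb Z^2$ with $|v|_\infty\le R$, put

$$w_v=h^2\min\{f(t):|t-hv|_\infty\le2h\}.$$

Choose $h$ small, and then the integer $R$ large, so that $\sum_vw_v(hv_1)^2\ge1-\eta$.

Let $\ell=\lceil h\sigma\rceil$, and let $H_x$ be the uniform distribution on the *block* $\ell x+[0,\ell)^2$. For large $\sigma$, a comparison of densities gives $F_z\ge\sum_vw_vH_{x+v}$ for every site $z$ of block $x$. The weights have the symmetries of the square, and $w_0\ge w_{e_1}$, where $e_1,e_2$ are the coordinate vectors. Consequently

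$$F_z\ge(1-\eta)\sum_{v\ne0}w_v\frac{H_{x-v}+H_{x+v}}2+\eta\,w_{e_1}\sum_{i=1}^2\frac{H_x+H_{x+e_i}}2.\tag{20}$$

Let $\Gamma$ consist of the unit edges and the edges $\{x-v,x+v\}$, so that $r=2R$. By (20), the $\ell^2$ observations of block $x$ supply coins on $\{x-v,x+v\}$ and on $\{x,x+e_i\}$. On these two kinds of edge put, respectively,

$$M_e=\lceil2(1-\eta)^2w_v\ell^2\rceil,\qquad M_e=\lceil\eta\, w_{e_1}\ell^2/2\rceil.$$

Let $M=\min M_e$. Call a block spoiled if its observations, excluding those indexed by $a$ and $b$, supply fewer than $M_e$ coins on one of its edges. Blocks are spoiled independently. The probability is exponentially small in $\ell^2$, and so is at most $M^{-2}$ for large $\sigma$.

Let $x_a$ and $x_b$ be the blocks of $a$ and $b$. The two unshared factors dominate $w_0H_{x_a}$ and $w_0H_{x_b}$. The ratios $M_e/M$ stay bounded as $\sigma\to\infty$. Apply (2), (6) and Theorem 1, with a sufficiently small value of its parameter and with $W$ and $V$ large. For all $\sigma$ beyond a bound depending only on $\eta$, we obtain

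$$\rho_\sigma(b-a)\ge w_0\exp\Big\{-\frac{1+\eta}2\sum_e\frac{j_e^2}{M_e}\Big\}$$

for every finitely supported unit flow $j$ between $x_a$ and $x_b$ with $|j_e|\le1$.

Unit currents in finite squares satisfy $|j_e|\le1$. Their energies tend to the effective resistance between $x_a$ and $x_b$ in the recurrent network with conductances $M_e$ (Lyons and Peres (2016), Chapters 2, 3 and 9). This resistance is twice the potential kernel of the associated walk, divided by the total conductance at a site. For a symmetric irreducible walk of finite range with covariance $\gamma I$, the potential kernel is $(\pi\gamma)^{-1}\log|x|+O(1)$ (Lawler and Limic (2010), Theorem 4.4.4).

The resistance is therefore at most $(\pi S)^{-1}\log|a-b|+C$. Here $S$ is the sum of $M_e(e^+-e^-)_1^2$ over one edge from each translation class, so that

$$S\ge4(1-\eta)^2\ell^2\sum_vw_vv_1^2\ge4(1-\eta)^3\sigma^2.$$

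This proves (19) once $(1+\eta)(1-\eta)^{-3}\le1+\varepsilon$. $\square$

Put $\bar\rho(L)=\sup_{|x|\ge L}\rho_\sigma(x)$. The next lemma excludes decay rates between a large power and a stretched exponential.

LEMMA 6. *For each $\sigma$ there are $c,C>0$ such that, for all $L\ge1$,*

$$\bar\rho(6L)\le CL^4\{\bar\rho(L)^{4/3}+e^{-cL^2}\}.\tag{21}$$

PROOF. Let the $X_z$ be independent with laws $F_z$, and put $A_{yz}=(dF_y/dF_z)(X_z)$. The columns of this matrix are independent, $A_{zz}=1$, and $EA_{yz}^{1/2}=e^{-|y-z|^2/(8\sigma^2)}$.

Let $Z(U,U')$ be the permanent with rows $U$ and columns $U'$, and write $Z(U)=Z(U,U)$. Then $Z(U)$ is nondecreasing in $U$. The ratio $Z(U,U')/Z(U')$ is the likelihood ratio of the symmetrized products over $U$ and $U'$, evaluated at a sample from the latter. So it has mean 1, and the mean of its square root is their affinity.

Write $+$ and $-$ for adjoining and removing a point. If $y\in U_1\setminus U_2$, then

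$$\begin{aligned}Z(U_1,U_1')Z(U_2,U_2')\le{}&\sum_{z\in U_1'\setminus U_2'}Z(U_1-y,U_1'-z)\,Z(U_2+y,U_2'+z)\\&+\sum_{y'\in U_2\setminus U_1}Z(U_1-y+y',U_1')\,Z(U_2+y-y',U_2').\end{aligned}\tag{22}$$

To see this, overlay two matchings counted on the left. The alternating path that starts at row $y$ ends at a column covered only by the first matching, or at a row covered only by the second. Exchanging the matchings along this path is an injection that preserves the weight.

Let $|a-b|\ge6L$. Let $B$ and $B'$ be the sets of sites of $V$ within $2L$ of $a$ and of $b$. Put

$$\Lambda=\frac{Z(V-b,V-a)}{Z(V-a)},\qquad G_{yz}=\frac{Z(V-a-y,\,V-a-z)}{Z(V-a)},$$

$$S_z=\frac{Z(B,\,B-a+z)}{Z(B-a)},\qquad S'_y=\frac{Z(B'-b+y,\,B')}{Z(B')}.$$

Since $Z(V-a)\ge Z(V-a-z)$, we have $EG_{yz}\le1$.

Apply (22) to $Z(V-b,V-a)Z(B-a)$ with the row $a$. The second sum is empty, so $\Lambda\le\sum_{z\notin B}S_zG_{bz}$. For $z\notin B\cup B'$, apply (22) to $Z(B')Z(V-a-b,V-a-z)$ with the row $b$. Now the first sum is empty. Thus, with all sums taken within $V$,

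$$\Lambda\le\sum_{z\in B'}S_zG_{bz}+\sum_{z\notin B\cup B'}\ \sum_{y\notin B'+a}S_zS'_yG_{yz}.\tag{23}$$

Expanding $S_z$ along column $z$ gives

$$ES_z^{1/2}\le\sum_{y\in B}e^{-|y-z|^2/(8\sigma^2)}\rho_\sigma(y-a).$$

On separating the $y$ with $|y-a|<L$, we find

$$\sum_{z\notin B}(ES_z^{1/2})^{2/3}\le CL^2\{\bar\rho(L)^{2/3}+e^{-cL^2}\}.$$

The terms with $z\in B'$ sum to at most $CL^4e^{-cL^2}$. The displayed bound also holds for $\sum_{y\notin B'}(E\,S_y'^{\,1/2})^{2/3}$, by expansion along row $y$ and the inequality $Z(B')\ge Z(B'-z)$.

In the double sum of (23), $S_z$ and $S'_y$ are independent. By Hölder's inequality,

$$E(S_zS'_yG_{yz})^{1/3}\le(ES_z^{1/2})^{2/3}(E\,S_y'^{\,1/2})^{2/3}.$$

Similarly $E(S_zG_{bz})^{1/3}\le(ES_z^{1/2})^{2/3}$. The cube root is subadditive, so $E\Lambda^{1/3}$ is bounded by the right side of (21).

If $p_a$ and $p_b$ are the two symmetrized densities, then $E\Lambda^{1/3}=\int p_a^{2/3}p_b^{1/3}$. The same bound holds with $a$ and $b$ interchanged. By the Schwarz inequality, $\rho_V(a,b)$ is at most the geometric mean of these two integrals. Letting $V\uparrow\mathbb Z^2$ proves (21). $\square$

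THEOREM 4. *There is $\sigma_c\in[\frac14,\infty)$ such that, for all $L\ge1$,*

$$\bar\rho(L)\le C\exp(-L^{1/7})\quad\text{if }\sigma<\sigma_c,$$

$$cL^{-12}\le\bar\rho(L)\le CL^{-1/(8\pi\sigma^2)}\quad\text{if }\sigma>\sigma_c.$$

*If $\sigma\le\frac14$, then $\bar\rho(L)\le Ce^{-cL}$. The positive constants $c$ and $C$ depend on $\sigma$.*

PROOF. First let $\sigma\le\frac14$. Couple the samples $(X_z)_{z\in V-a}$ and $(X'_z)_{z\in V-b}$ so that they coincide as sets with probability $1-\|\tau^*\|$. When they coincide, there are distinct sites $b=z_0,\dots,z_m=a$ with $X_{z_{i-1}}=X'_{z_i}$ for every $i$.

Fix such a chain, and put $\Delta_i=z_i-z_{i-1}$ and $D=\sum|\Delta_i|^2$. The equalities imply

$$\sum_i\langle X_{z_{i-1}}-z_{i-1},\Delta_i\rangle+\sum_i\langle z_i-X'_{z_i},\Delta_i\rangle=D.$$

Each of the two sums has law $N(0,\sigma^2D)$, and one of them must be at least $D/2$. So the chain occurs with probability at most $e^{-D/(8\sigma^2)}\le\prod_ie^{-2|\Delta_i|^2}$.

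Now $\sum_{v\ne0}e^{-2|v|^2}<0.62$, and hence $\sum_{v\ne0}e^{-2|v|^2+c|v|}<1$ for some $c>0$. Summing over chains gives $1-\|\tau^*\|\le Ce^{-c|a-b|}$. By (1), $\rho_V^2\le2(1-\|\tau^*\|)$, and the last assertion of the theorem follows.

For arbitrary $\sigma$, put $t(L)=\bar\rho(L)+e^{-L}$. Lemma 6 gives $t(6L)\le C_1L^4t(L)^{4/3}$. The function $q(L)=(6^{12}C_1)^3L^{12}t(L)$ therefore satisfies

$$q(6L)\le q(L)^{4/3}.$$

If $q(L)\ge1$ for every $L\ge1$, then $\bar\rho(L)\ge cL^{-12}$. Otherwise $q(L_*)<1$ for some $L_*$, and $q(6^kL_*)\le\exp(-c(4/3)^k)$. Since $\bar\rho$ is nonincreasing and $\log(4/3)/\log6>1/7$, this gives $\bar\rho(L)\le C\exp(-L^{1/7})$.

By monotonicity in $\sigma$, the values of $\sigma$ for which the second alternative holds form an interval. It contains $(0,\frac14]$, and it is bounded, by (19). Take $\sigma_c$ to be its right endpoint. The remaining upper bound is (18). $\square$
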